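# CRITICAL RISK LEVELS FOR SUPERSTABILITY UNDER INDIVIDUAL PROBABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superstability of a discrete-time system is described by exponentially many linear inequalities. In the risk-adjusted design method of Lagoa, Li, and Sznaier, each of them may fail with probability $\varepsilon$, so the resulting closed loop may almost never be superstable. This paper asks whether it is nevertheless stable. It is shown that, if the parameters are drawn independently at each time step, the answer is affirmative up to a risk level that depends neither on the order of the system nor on the stability margin. For state matrices with Gaussian rows, the critical level is exactly $Q(\sqrt{\pi/2})=0.1050\ldots$, where $Q$ is the normal tail. For symmetric log-concave rows, $\frac12e^{-\sqrt\pi}=0.0849\ldots$ suffices. For scalar difference equations, the critical level is exactly $Q(1)=0.1586\ldots$ in the Gaussian case and $\frac12e^{-\sqrt2}=0.1215\ldots$ in the symmetric log-concave case. Up to a critical level, every system meeting the constraints with a positive margin is exponentially stable, in mean square and almost surely. Above it, some diverge almost surely. The main tool is a little Grothendieck inequality for off-center ellipsoids which loses nothing on the center. If the parameters are drawn only once, no dimension-free level exists for state matrices: for jointly Gaussian $n\times n$ matrices and a fixed margin, the level that ensures stability with high probability is $\exp(-\Theta(\sqrt n))$.

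**Key words.** probabilistic constraints, superstability, mean-square stability, Grothendieck inequality, risk-adjusted controller

**AMS subject classifications.** 90C15, 93E15, 90C22, 60B20

## 1. Introduction

Risk-adjusted design accepts a small probability of violating the specifications in return for a simpler controller. Lagoa, Li, and Sznaier [1] based such a method on the probabilistically constrained linear program (PCLP), which they proved to be convex for symmetric log-concave uncertainty and risk levels up to $1/2$. Their first application is superstability [2], [3].

Convexity is obtained by assigning a risk to each inequality separately, and superstability involves exponentially many inequalities. The number that the designer prescribes is therefore not the risk of losing superstability. In [1, section 5.2], a prescribed level of $1.25\times10^{-4}$ produces an estimated overall risk of $0.78\%$. For systems of high order, the overall risk can be almost one. In this paper, we study what the individual constraints guarantee about the trajectories of the system.

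**1.1. Risk-adjusted superstability.** Consider the system

$$x[k+1]=A_kx[k],\qquad k=0,1,\dots,\tag{1.1}$$

with deterministic initial state $x[0]\in\mathbf R^n$. A matrix is superstable if all its rows $a^i$ satisfy $\|a^i\|_1\le\gamma$ for some $\gamma<1$. Equivalently, $\sigma^Ta^i\le\gamma$ for every sign vector $\sigma$. If all $A_k$ have this property, then $\|x[k]\|_\infty\le\gamma^k\|x[0]\|_\infty$. The PCLP relaxes these inequalities as follows.

**Definition 1.1.** *Let $\gamma>0$ and $0<\varepsilon<1$. A random $n\times N$ matrix with rows $a^1,\dots,a^n$ is $(\gamma,\varepsilon)$-superstable if*

$$\operatorname{Prob}\{\sigma^Ta^i\le\gamma\}\ge1-\varepsilon;\qquad i=1,\dots,n,\quad\sigma\in\{-1,1\}^N.$$

We call $1-\gamma$ the margin.

**1.2. Stability of the closed loop.** Our question is the following: Is there a risk level $\varepsilon>0$, independent of $n$ and of $\gamma<1$, at which $(\gamma,\varepsilon)$-superstability implies stability?

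We prove that there is one when the parameters are independent in time, although they may be arbitrarily correlated at each instant. The largest such levels are listed below.

| Model | Gaussian | Symmetric log-concave |
|---|---|---|
| State space (Theorem 3.1) | $0.1050\ldots$ | between $0.0849\ldots$ and $0.1050\ldots$ |
| Scalar difference equation (Theorem 5.2) | $0.1586\ldots$ | $0.1215\ldots$ |

Moreover, the deterministic decay and disturbance bounds survive as bounds on root mean square values, with unchanged constants.

**1.3. Why consider parameters that are independent in time?** Without independence, the answer for (1.1) is negative. Let $n=m+1$, let $g$ be a standard Gaussian vector in $\mathbf R^m$, and put

$$A=\frac{2}{m^{1/4}}\begin{bmatrix}0&g^T/\sqrt m\\ g&0\end{bmatrix}.\tag{1.2}$$

Each $\sigma^Ta^i$ is a centered Gaussian variable with variance $4/\sqrt m$. Hence $A$ is $(\gamma,\varepsilon)$-superstable with

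$$\varepsilon=\exp(-\gamma^2\sqrt m/8).$$

Yet its spectral radius is $2\|g\|_2/\sqrt m$, which tends to $2$ in probability.

Even one step of memory is harmful. Take independent copies $g_k$ of $g$, and form $A_k$ as in (1.2), with $g_k$ in the first column and $g_{k-1}$ in the first row. The risk level is the same, and

$$x_1[k+2]=\frac{4\|g_k\|_2^2}{m}\,x_1[k].$$

For large $m$ and $x_1[0]\neq0$, the state diverges almost surely. Section 6 shows that the exponent $\sqrt n$ in these examples is the right one for Gaussian matrices.

**1.4. Previous results.** The convexity theorem of [1] rests on the floating body theorem of Meyer and Reisner [4]. The usual way to pass from individual to joint constraints is Boole's inequality, which here requires $\varepsilon<2^{-n}/n$. The classical criterion $\mathbf E\log\|A_k\|<0$ for random products [5], applied in the norm that defines superstability, can fail at any fixed $\varepsilon$; see section 5.3.

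Exact tests of mean-square stability in terms of the second moments of the parameters are well known [6, Chapter 9], [7]. Growth rates of products of matrices with independent Gaussian entries were computed by Cohen and Newman [8]. We know of no earlier result that derives stability from the individual constraints at a dimension-free risk level.

The closest mathematical antecedent is the little Grothendieck inequality [9], known in optimization as Nesterov's $\pi/2$ theorem [10]; see the survey [11]. It states that every $M\succeq0$ is dominated by a diagonal matrix of trace at most $\frac\pi2\max_\sigma\sigma^TM\sigma$. If it is applied to the second moment matrix of a row, the factor $\pi/2$ also multiplies the nominal part, and this destroys a small margin. If it is applied to the covariance alone, the admissible risk tends to zero with the margin. Theorem 3.2 removes both losses and contains the classical inequality as its centered case.

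**1.5. The sequel.** Section 2 describes the admissible distributions and converts probability constraints into moment inequalities. The main result is stated and proved in section 3. Section 4 concerns numerical implementation, and section 5 treats disturbance rejection and transfer function models. Constant parameters are studied in section 6. Section 7 lists the questions that remain.

## 2. Preliminaries: From risk levels to moments

**2.1. Admissible distributions.** We write $a\in\mathcal L$ if $a$ is an affine image of a random vector with a symmetric log-concave density. Thus $a$ may be degenerate, and its mean is arbitrary. The class contains all Gaussian vectors and the uniform distributions on boxes and ellipsoids. By Prékopa's theorem on marginals [12], each $x^Ta$ is either constant or has a log-concave density symmetric about its mean.

**2.2. Additional notation.** The letters $g,g_i$ denote independent standard normal variables, and $r_i$ denote independent symmetric signs. We set

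$$Q(t)\doteq\operatorname{Prob}\{g>t\},\qquad\kappa\doteq\sqrt{\pi/2},$$

and use the standard bound $-Q'(t)/Q(t)\le t+1/t$ for $t>0$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

**2.3. A lower bound on tails.** The next lemma uses a standard reduction to extremal log-concave densities; compare [13].

**Lemma 2.1.** *Let $X$ have a symmetric log-concave density with mean zero and variance one. If $t>0$ and $t^2\le9/5$, then*

$$\operatorname{Prob}\{X>t\}\ge\tfrac12e^{-\sqrt2\,t}.$$

*Equality holds for the Laplace distribution.*

*Proof.* The density $f$ of $|X|$ is nonincreasing and log-concave. Define $s>0$ by $\operatorname{Prob}\{|X|>s\}=e^{-\sqrt2t}$. We must show that $s\ge t$.

Put $h=f(s)$ and $\lambda=h/\operatorname{Prob}\{|X|>s\}$. By concavity of $\log f$, there is $\lambda'$ with $f(y)\le he^{\lambda'(s-y)}$ for all $y\ge0$. Integration over $[s,\infty)$ shows that $\lambda'\le\lambda$. Hence $h\le f(y)\le he^{\lambda(s-y)}$ on $[0,s]$. We can therefore choose $c\in[h,he^{\lambda s}]$ so that

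$$\tilde f(y)\doteq\min\{c,\,he^{\lambda(s-y)}\}$$

has the same integral as $f$ over $[0,s]$. By the choice of $\lambda$, the integrals over $[s,\infty)$ also agree.

On each of these two intervals, $f-\tilde f$ is first nonnegative and then nonpositive. On the first, this holds because $f$ is nonincreasing. On the second, it holds because $\log(f/\tilde f)$ is concave and vanishes at $s$. Thus $\int y^2\tilde f\ge\int y^2f=1$.

Let $u/\lambda\le s$ be the length of the interval on which $\tilde f$ is constant. Computing the second moment and the tail of $\tilde f$ gives

$$\lambda^2\le v(u)\doteq\frac{2+2u+u^2+u^3/3}{1+u},\qquad\lambda s=\sqrt2\,t+u-\log(1+u).$$

It suffices to prove that $t\sqrt{v(u)}\le\sqrt2\,t+u-\log(1+u)$ for $u\ge0$. The two sides agree at $u=0$. Since $v'(u)=2u(1+u+u^2/3)/(1+u)^2$, the inequality between their derivatives reduces to

$$t^2\left(1+2u+\tfrac53u^2+\tfrac23u^3+\tfrac19u^4\right)\le2+4u+3u^2+\tfrac43u^3+\tfrac13u^4.$$

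For $t^2\le9/5$, this holds coefficient by coefficient. $\square$

**Lemma 2.2.** *Let the row $a^T$ be $(\gamma,\varepsilon)$-superstable, with mean $\bar a$ and covariance $V^TV$. Let $t>0$, and assume that either $a$ is Gaussian and $\varepsilon\le Q(t)$, or $a\in\mathcal L$, $t\le\kappa$, and $\varepsilon\le\frac12e^{-\sqrt2t}$. Then*

$$|\bar a^Tx|+t\|Vx\|_2\le\gamma\|x\|_\infty\quad\text{for all }x.\tag{2.1}$$

*Proof.* Fix a sign vector $\sigma$. We claim that $\bar a^T\sigma+t\|V\sigma\|_2\le\gamma$. This is clear if $V\sigma=0$. Otherwise, write $\sigma^Ta=\bar a^T\sigma+\|V\sigma\|_2X$. We have $\operatorname{Prob}\{X>t\}\ge\varepsilon$, by Lemma 2.1 in the log-concave case, since $\kappa^2<9/5$. In particular, the density of $X$ is positive on $[0,t]$. If the claim failed, we would get the contradiction

$$\operatorname{Prob}\{\sigma^Ta>\gamma\}>\operatorname{Prob}\{X>t\}\ge\varepsilon.$$

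The claim for $\pm\sigma$ gives (2.1) at the vertices of the unit cube. Convexity and homogeneity give it everywhere. $\square$

## 3. Stability at a dimension-free risk level

We now state the main result. The rows of $A_k$ need not be independent of each other, and the distribution of $A_k$ may vary with $k$.

**Theorem 3.1.** (i) *Let $A_0,A_1,\dots$ be independent $(\gamma,\varepsilon)$-superstable $n\times n$ matrices. Assume one of the following:*

- (G) *every row is Gaussian and $\varepsilon\le Q(\sqrt{\pi/2})$;*
- (L) *every row belongs to $\mathcal L$ and $\varepsilon\le\frac12e^{-\sqrt\pi}$.*

*Then the solution of (1.1) satisfies*

$$\max_i\left(\mathbf E\,x_i[k]^2\right)^{1/2}\le\gamma^k\|x[0]\|_\infty,\tag{3.1}$$

*and $\limsup_k\|x[k]\|_\infty^{1/k}\le\gamma$ almost surely.*

(ii) *For every $\varepsilon>Q(\sqrt{\pi/2})$, there exist $n$, $\gamma<1$, and independent identically distributed (i.i.d.) jointly Gaussian $(\gamma,\varepsilon)$-superstable matrices $A_k$ with the following property. For every $x[0]$ outside a proper subspace, $\|x[k]\|_\infty$ grows exponentially almost surely.*

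**3.1. An off-center Grothendieck inequality.** The proof rests on a deterministic statement. Its hypothesis says that the ellipsoid $\{a+\kappa V^Th:\|h\|_2\le1\}$ lies in the unit ball of $\ell^1$. For a Gaussian row, this ellipsoid is the floating body at risk level $Q(\kappa)$.

**Theorem 3.2.** *Let $a\in\mathbf R^n$ and $V\in\mathbf R^{\ell\times n}$ satisfy*

$$|a^Tx|+\sqrt{\pi/2}\,\|Vx\|_2\le\|x\|_\infty\quad\text{for all }x\in\mathbf R^n.\tag{3.2}$$

*Then there exist $d_1,\dots,d_n\ge0$ with $\sum_jd_j\le1$ such that*

$$aa^T+V^TV\preceq\operatorname{diag}(d).$$

*Proof.* Put $M=aa^T+V^TV$. By semidefinite duality, both programs being strictly feasible,

$$\min\Big\{\sum_jd_j:\operatorname{diag}(d)\succeq M\Big\}=\max\{\operatorname{tr}(MX):X\succeq0,\ X_{jj}=1\text{ for all }j\}.$$

Write a feasible $X$ as $UU^T$, where $U\in\mathbf R^{n\times n}$ has rows of unit length. Set

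$$\alpha\doteq\|U^Ta\|_2,\qquad T\doteq VU,\qquad R\doteq\|T\|_F.$$

We must show that $\alpha^2+R^2\le1$. Since $\alpha\le\|a\|_1\le1$, we may assume $R>0$.

Multiplying $U$ on the right by an orthogonal matrix, we arrange that $U^Ta=\alpha e_1$. A further orthogonal transformation of the last $n-1$ coordinates makes the columns $T_2,\dots,T_n$ of $T$ mutually orthogonal.

We use the following rounding principle. Let $Z$ be a square integrable random vector such that

$$\mathbf E|Z^Ty|\ge\|y\|_2\quad\text{for all }y\in\mathbf R^n.\tag{3.3}$$

Consider the vectors $\mathbf E[\eta Z]$, where $\eta$ ranges over the random variables with $|\eta|\le1$. They form a compact convex set with support function $\mathbf E|Z^Ty|$. By (3.3), this set contains every row of $U$. Hence there is a random $\xi\in[-1,1]^n$ with $\mathbf E[\xi Z^T]=U$. It satisfies

$$\mathbf E[(a^T\xi)Z_1]=\alpha,\qquad\mathbf E[(V\xi)Z^T]=T,\qquad|a^T\xi|+\kappa\|V\xi\|_2\le1.\tag{3.4}$$

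We choose $Z$ according to the size of $\alpha$.

*Case 1: $\alpha\le1/\kappa$.* Take $Z=\kappa(r_1,g_2,\dots,g_n)$. Condition (3.3) follows from

$$h(s)\doteq\mathbf E|s+g|-\kappa^{-1}\sqrt{1+s^2}\ge0,\qquad s\ge0.$$

To verify this, note that $h(0)=h'(0)=0$ and $h'(\infty)=1-1/\kappa>0$. Moreover,

$$\kappa h''(s)=e^{-s^2/2}-(1+s^2)^{-3/2}$$

is first positive and then negative on $(0,\infty)$. Thus $h'\ge0$, and so $h\ge0$.

The components of $Z/\kappa$ are orthonormal in $L^2$, so Bessel's inequality and (3.4) give $R^2\le\kappa^2\mathbf E\|V\xi\|_2^2$. Since $|Z_1|=\kappa$, we also have $\alpha\le\kappa\mathbf E|a^T\xi|$. Therefore

$$R^2\le\mathbf E\big(1-|a^T\xi|\big)^2\le1-\mathbf E|a^T\xi|\le1-\frac\alpha\kappa\le1-\alpha^2.$$

*Case 2: $\alpha>1/\kappa$.* Fix $c\in[1/\kappa,1)$ and put $s=\sqrt{1-c^2}$. Since $c^2\ge2/\pi$, we have $2s^2<1$. Take

$$Z=(r_1/c,\ r_2/s,\dots,\ r_n/s).$$

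Write $y=(y_1,y')$. Jensen's inequality and Szarek's inequality $\mathbf E|\sum_ib_ir_i|\ge\|b\|_2/\sqrt2$ [14] give, respectively,

$$\big(\mathbf E|Z^Ty|\big)^2\ge\frac{y_1^2}{c^2},\qquad\big(\mathbf E|Z^Ty|\big)^2\ge\frac12\left(\frac{y_1^2}{c^2}+\frac{\|y'\|_2^2}{s^2}\right).$$

Averaging these bounds with weights $1-2s^2$ and $2s^2$ yields (3.3).

By the orthogonality of $T_2,\dots,T_n$ and the Cauchy–Schwarz inequality, every realization of $Z$ satisfies

$$\|TZ\|_2\le\frac{\|T_1\|_2}{c}+\frac1s\Big(\sum_{i\ge2}\|T_i\|_2^2\Big)^{1/2}\le\frac{R}{cs}\le\frac{\kappa R}{s}.$$

By (3.4), $R^2=\mathbf E[(V\xi)^TTZ]$, so $sR\le\kappa\mathbf E\|V\xi\|_2$. Also, $c\alpha\le\mathbf E|a^T\xi|$. Adding these inequalities gives

$$c\alpha+sR\le1.$$

If $\alpha<1$, the choice $c=\alpha$ yields $R\le\sqrt{1-\alpha^2}$. If $\alpha=1$, then $R\le(1-c)/s\to0$ as $c\to1$, contrary to $R>0$. $\square$

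**3.2. Proof of Theorem 3.1(i).** Let $a$ be row $i$ of $A_k$. Under (G) or (L), Lemma 2.2 applies with $t=\kappa$. Theorem 3.2, applied to $\bar a/\gamma$ and $V/\gamma$, gives

$$\mathbf E[aa^T]\preceq\gamma^2\operatorname{diag}(d),\qquad d_j\ge0,\qquad\sum_jd_j\le1.\tag{3.5}$$

Since $a$ is independent of $x[k]$,

$$\mathbf E\,x_i[k+1]^2\le\gamma^2\sum_jd_j\,\mathbf E\,x_j[k]^2\le\gamma^2\max_j\mathbf E\,x_j[k]^2.$$

This proves (3.1). For every $\theta>\gamma$, the series $\sum_k\theta^{-2k}\|x[k]\|_2^2$ has finite expectation and hence converges almost surely. The last assertion follows. $\square$

**3.3. Proof of Theorem 3.1(ii).** We turn Grothendieck's extremal example on the sphere [9], [11] into a dynamical system and compute its growth as in [8]. We may assume $\varepsilon<1/2$. Then $t\doteq Q^{-1}(\varepsilon)$ lies in $(0,\kappa)$, and we fix $\gamma\in(t/\kappa,1)$.

Let $\omega$ be uniform on the unit sphere of $\mathbf R^m$, and put $\beta_m=\mathbf E|\omega_1|$. Partition the sphere into $n$ cells of diameter at most $\delta$, with probabilities $p_j>0$. Let $u_j$ be the conditional mean of $\omega$ on cell $j$, and define

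$$U=[u_1\ \cdots\ u_n]^T,\qquad V=[p_1u_1\ \cdots\ p_nu_n],\qquad A_k=\frac{\gamma}{t\beta_m}\,UG_kV,$$

where the $G_k$ are independent $m\times m$ matrices with independent standard normal entries.

For a sign vector $\sigma$, we have $V\sigma=\mathbf E[\sigma_{j(\omega)}\omega]$, where $j(\omega)$ is the cell containing $\omega$. Testing against unit vectors gives $\|V\sigma\|_2\le\beta_m$. Since $\|u_i\|_2\le1$, each $\sigma^Ta^i$ is a centered Gaussian variable with standard deviation at most $\gamma/t$. Thus $A_k$ is $(\gamma,\varepsilon)$-superstable.

As $\delta\to0$, the matrix $VU=\sum_jp_ju_ju_j^T$ tends to $I/m$. Let $\lambda$ be its least eigenvalue, and take $\delta$ so small that $\lambda>0$. Suppose that $Vx[0]\ne0$, and put $v[k]=Vx[k]$. Then

$$\|v[k+1]\|_2\ge\frac{\gamma\lambda}{t\beta_m}\,\chi_k\,\|v[k]\|_2,\qquad\chi_k\doteq\frac{\|G_kv[k]\|_2}{\|v[k]\|_2}.$$

By rotational invariance, the $\chi_k$ are i.i.d. chi variables with $m$ degrees of freedom. The strong law of large numbers gives

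$$\liminf_k\frac1k\log\|v[k]\|_2\ge\log\frac{\gamma\lambda}{t\beta_m}+\mathbf E\log\chi_0\quad\text{almost surely}.$$

As $m\to\infty$, we have $\sqrt m\,\beta_m\to1/\kappa$ and $\mathbf E\log\chi_0-\frac12\log m\to0$. Letting first $\delta\to0$ and then $m\to\infty$, the right-hand side tends to $\log(\gamma\kappa/t)>0$. It is therefore positive for suitable $m$ and $\delta$. $\square$

## 4. On numerical implementation

In a design problem, the rows have the form

$$a^i(\vartheta)=\bar a^i(\vartheta)+V_i(\vartheta)^Tq.$$

Here $q\in\mathbf R^\ell$ is centered with identity covariance, and $\bar a^i$ and $V_i$ are affine in the controller parameters $\vartheta$. Static state feedback is an example.

The PCLP is convex, but it has $n2^n$ constraints. Even for a single centered Gaussian row, testing feasibility means bounding $\max_\sigma\sigma^TV^TV\sigma$, which includes the maximum cut problem. The proof above provides a substitute of polynomial size:

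$$\begin{bmatrix}\operatorname{diag}(d^i)&\bar a^i(\vartheta)&V_i(\vartheta)^T\\ \bar a^i(\vartheta)^T&1&0\\ V_i(\vartheta)&0&I\end{bmatrix}\succeq0,\qquad\sum_jd^i_j\le\gamma^2;\qquad i=1,\dots,n.\tag{4.1}$$

**Corollary 4.1.** *Under* (G) *or* (L), *every $\vartheta$ that makes the closed loop matrix $(\gamma,\varepsilon)$-superstable satisfies (4.1) for some $d^1,\dots,d^n$. Every $\vartheta$ satisfying (4.1) yields the bound (3.1) when $q$ is drawn independently at each step.*

*Proof.* By a Schur complement, (4.1) is (3.5) for each row, with $\gamma^2$ absorbed into $d^i$. The derivation of (3.1) used only (3.5) and independence. $\square$

The sufficiency of (4.1) is elementary. The point of the corollary is that this semidefinite program retains every controller that the PCLP admits, so its optimal cost is never larger.

## 5. Application to control systems design

**5.1. Disturbance rejection.** Consider

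$$x[k+1]=A_kx[k]+B_kw[k],$$

where $w$ is deterministic and $\|w[k]\|_\infty\le1$. If the rows of $[A_k\ \ B_k/\mu]$ always have $\ell^1$ norm at most one, the cube $\|x\|_\infty\le\mu$ is invariant. The risk-adjusted counterpart is as follows.

**Theorem 5.1.** *Let the matrices $[A_k\ \ B_k/\mu]$ be independent and $(1,\varepsilon)$-superstable, and let $\|x[0]\|_\infty\le\mu$. If they satisfy* (G) *or* (L), *then $\mathbf E\,x_i[k]^2\le\mu^2$ for all $i$ and $k$. Under* (G), *one also has*

$$\operatorname{Prob}\{|x_i[k]|>4\mu\}\le\varepsilon\quad\text{for each }i\text{ and }k.$$

*Proof.* Put $v[k]=(x[k],\mu w[k])$. Then $x_i[k+1]=a^Tv[k]$, where $a$ is a row of the augmented matrix. The first assertion follows by induction from (3.5) with $\gamma=1$.

Under (G), put $t=Q^{-1}(\varepsilon)\ge\kappa$ and $p=1+t^2/\kappa^2\ge2$. Apply Lemma 2.2, and then Theorem 3.2 with $(t/\kappa)V$ in place of $V$. For every fixed $v$, this gives

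$$(\bar a^Tv)^2+(p-1)\|Vv\|_2^2\le\sum_jd_jv_j^2.$$

Gaussian hypercontractivity [15] gives $\mathbf E|b+sg|^p\le(b^2+(p-1)s^2)^{p/2}$ for real $b$ and $s$. Together with Jensen's inequality, it yields

$$\mathbf E|a^Tv|^p\le\sum_jd_j|v_j|^p.$$

By induction, $\mathbf E|x_i[k]|^p\le\mu^p$. The probability in question is therefore at most $4^{-p}$.

It remains to check that $4^{-1-t^2/\kappa^2}\le Q(t)$ for $t\ge\kappa$. At $t=\kappa$, this reads $1/16\le0.105\ldots$. The logarithm of the left side decreases at rate $(4\log4)t/\pi>1.76t$. That of the right side decreases at rate at most $t+1/t<1.64t$. $\square$

Thus, in the Gaussian case, the prescribed risk bounds the probability of a large excursion of each state at each time, whatever the order of the system.

**5.2. Transfer function models.** The systems considered in [1] are scalar. With time-varying coefficients, they take the form

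$$y[k]+\sum_{j=1}^na_j[k]\,y[k-j]=\sum_{j=0}^mb_j[k]\,w[k-j],\qquad k\ge1,\tag{5.1}$$

with deterministic initial values $y[0],\dots,y[1-n]$. Let $y_*$ be the largest of their absolute values.

Feedback loops have this form. Take a strictly proper plant $(1+a(z))y=b(z)u$ with time-varying coefficients, where $z$ is the delay. Realize a constant controller as

$$(1+a_c(z))\zeta=y,\qquad u=-b_c(z)\zeta.$$

Substitution shows that $\zeta$ obeys a homogeneous equation (5.1). Its coefficients at time $k$ are those of the polynomial $a+a_c+aa_c+bb_c$ used in [1], evaluated at the current plant parameters. Decay of $\zeta$ implies decay of $y$ and $u$.

For (5.1), the critical levels are larger than in Theorem 3.1, and they can be determined for both classes of distributions.

**Theorem 5.2.** *Let the coefficient vectors $(a[k],b[k])$ be independent in time. Assume that they are Gaussian and $\varepsilon\le Q(1)$, or that they belong to $\mathcal L$ and $\varepsilon\le\frac12e^{-\sqrt2}$.*

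(i) *If each row $[a[k]^T\ \ b[k]^T/\mu]$ is $(1,\varepsilon)$-superstable, $y_*\le\mu$, and $w$ is deterministic with $|w[k]|\le1$, then $\mathbf E\,y[k]^2\le\mu^2$ for all $k$.*

(ii) *If each $a[k]^T$ is $(\gamma,\varepsilon)$-superstable with $\gamma<1$, and $w=0$, then $\mathbf E\,y[k]^2\le\gamma^{2k/n}y_*^2$ for $k\geq 1$. In particular, $y[k]\to0$ exponentially almost surely.*

*Both levels are best possible. In either class, for every larger $\varepsilon$, there exist $n$, $\gamma<1$, and i.i.d. $(\gamma,\varepsilon)$-superstable rows $a[k]^T$ such that $\limsup_k|y[k]|^{1/k}>1$ almost surely whenever $w=0$ and all initial values are nonzero.*

*Proof of* (i). By scaling, take $\mu=1$. We compare $y$ with a two-valued process that has the same regression on its past. Such processes are familiar as discrete autoregressions [16].

Let $m_k(x)$ and $v_k(x)$ be the mean and variance of

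$$-a[k]^Tx+\sum_jb_j[k]w[k-j].$$

The function $m_k$ is affine, and $v_k$ is a convex quadratic. By Lemma 2.2 with $t=1$,

$$m_k(x)^2+v_k(x)\le1\quad\text{for }x\in[-1,1]^n.\tag{5.2}$$

Put $x[k]=(y[k-1],\dots,y[k-n])$. Define a second process $\tilde y$, with state $\tilde x$ and the same initial values, as follows: given its past, $\tilde y[k]$ takes the values $\pm1$ and has mean $m_k(\tilde x[k])$. This is possible by (5.2). The two states obey

$$x[k+1]=L_k(x[k])+\nu[k]e_1,\qquad\tilde x[k+1]=L_k(\tilde x[k])+\tilde\nu[k]e_1,$$

with the same affine maps $L_k$. The terms $\nu[k]$ and $\tilde\nu[k]$ have conditional mean zero, and

$$\mathbf E\,\nu[k]^2=\mathbf E\,v_k(x[k]),\qquad\mathbf E\,\tilde\nu[k]^2=\mathbf E\big[1-m_k(\tilde x[k])^2\big]\ge\mathbf E\,v_k(\tilde x[k]).$$

In particular, $x[k]$ and $\tilde x[k]$ have the same mean.

Suppose that $\operatorname{Cov}x[k]\preceq\operatorname{Cov}\tilde x[k]$, which holds for $k=1$. Since $v_k$ is a convex quadratic, $\mathbf E\,v_k(x[k])\le\mathbf E\,v_k(\tilde x[k])$. Hence $\mathbf E\,\nu[k]^2\le\mathbf E\,\tilde\nu[k]^2$, and the covariance inequality passes to $k+1$. We conclude that $\mathbf E\,y[k]^2\le\mathbf E\,\tilde y[k]^2=1$.

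*Proof of* (ii). Put $\theta=\gamma^{1/n}$. The sequence $\theta^{-k}y[k]$ solves the homogeneous equation with coefficients $\theta^{-j}a_j[k]$, and its initial values are bounded by $y_*$. Since $\theta^{-j}\le1/\gamma$, inequality (2.1) with $t=1$ gives (5.2) for these coefficients. The preceding argument yields the second moment bound. Almost sure decay follows as in section 3.2.

*Proof of optimality.* The idea is to run many scalar recursions that are unstable in mean square, and to couple them weakly. Averaging then turns mean-square growth into almost sure growth.

Let $X$ be standard normal in the Gaussian case, and Laplace with variance one in the log-concave case. We are given $\varepsilon>\operatorname{Prob}\{X>1\}$. By continuity, there exist $s>1$, $\gamma<1$, and $\eta>0$ with

$$\operatorname{Prob}\{sX+\eta g>\gamma\}\le\varepsilon,$$

where $g$ is independent of $X$. Choose an integer $L\geq 1$ with $\eta^2s^{2L}/2>1$.

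For an integer $M$ to be chosen, let $n=3M$, and let the $a[k]$ be independent copies of the vector with components

$$a_j=0\ \ (j<M),\qquad a_M=sX,\qquad a_j=\frac{\eta g_j}{\sqrt{2M}}\ \ (M<j\le3M).$$

This vector lies in the required class. Every $\sigma^Ta$ has the distribution of $sX+\eta g$, so $a^T$ is $(\gamma,\varepsilon)$-superstable.

Given the past, $y[k]$ is distributed as $sX\,y[k-M]+\tau_kg$, where

$$\tau_k^2=\frac{\eta^2}{2M}\sum_{M<j\le3M}y[k-j]^2.$$

By induction, all $y[k]$ and $\tau_k$ are almost surely nonzero. Shifting a variable with a symmetric unimodal density cannot increase the probability of an interval $[-r,r]$. Hence, given the past, $|y[k]|$ stochastically dominates both $s|X|\,|y[k-M]|$ and $\tau_k|g|$.

Let $F_k$ be the conditional distribution function of $|y[k]|$, which is continuous and strictly increasing on $[0,\infty)$. The variables $\omega_k=F_k(|y[k]|)$ are i.i.d. and uniform on $(0,1)$. If $\phi_X$ and $\phi_g$ are the quantile functions of $|X|$ and $|g|$, the domination gives

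$$|y[k]|\ge s\,\phi_X(\omega_k)\,|y[k-M]|,\qquad|y[k]|\ge\tau_k\,\phi_g(\omega_k).\tag{5.3}$$

Now define

$$I_h=\{hM+1,\dots,(h+1)M\},\qquad Y_h=\frac1M\sum_{k\in I_h}y[k]^2.$$

For $k\in I_{h+2}$, we have $\tau_k^2\ge\eta^2Y_h/2$. Use the second inequality of (5.3) at such a time $k$, and the first at the times $k+M,\dots,k+LM$. This gives $Y_{h+L+2}\ge S_hY_h$, where

$$S_h\doteq\frac1M\sum_{k\in I_{h+2}}\frac{\eta^2}{2}\,\phi_g(\omega_k)^2\prod_{l=1}^Ls^2\phi_X(\omega_{k+lM})^2.$$

The variables $S_0,S_{L+2},S_{2(L+2)},\dots$ involve disjoint sets of the $\omega_k$, so they are i.i.d. Each is an average of $M$ i.i.d. positive variables whose distribution does not depend on $M$. These variables have mean $\eta^2s^{2L}/2>1$ and an integrable logarithm.

The variable $\log S_0$ lies between the average of those logarithms and $S_0$, so it is uniformly integrable as $M$ varies. Therefore $\mathbf E\log S_0\to\log(\eta^2s^{2L}/2)>0$ as $M\to\infty$. Fix $M$ with $\mathbf E\log S_0>0$. By the strong law, $Y_{i(L+2)}$ grows exponentially in $i$ almost surely. $\square$

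**5.3. Numerical example.** Consider the plant

$$y[k]=2y[k-1]+u[k-1]+0.07\sum_{j=1}^{100}g_j[k]\,y[k-j],$$

with independent standard normal $g_j[k]$, under the feedback $u=-Ky$. The closed loop coefficient row $a^T$ is $(\gamma,\varepsilon)$-superstable exactly when

$$|K-2|+0.7\,Q^{-1}(\varepsilon)\le\gamma.$$

At the critical risk $\varepsilon=Q(1)$, Theorem 5.2 certifies every gain with $|K-2|<0.3$.

None of these closed loops is superstable with appreciable probability. Multiplying the volume of the $\ell^1$ ball by the maximum of the density gives

$$\operatorname{Prob}\{\|a\|_1\le1\}\le\frac1{100!}\left(\frac{2}{0.07\sqrt{2\pi}}\right)^{100}<10^{-52}.$$

For $K=2$, the norm $\|a\|_1$ is concentrated near $5.6$.

In this example, the second moments satisfy the closed recursion

$$\mathbf E\,y[k]^2=(K-2)^2\,\mathbf E\,y[k-1]^2+0.0049\sum_{j=1}^{100}\mathbf E\,y[k-j]^2.$$

The exact range of mean-square stability is thus $(K-2)^2<0.51$. Condition (4.1) for the single row $a$, with $\gamma<1$, recovers this entire range.

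## 6. Constant and dependent parameters

Example (1.2) is unstable with high probability at risk $\exp(-\gamma^2\sqrt{n-1}/8)$. We now show that, for Gaussian matrices and a fixed margin, a risk of the form $\exp(-C\sqrt n)$ is sufficient. This is far larger than the level required by Boole's inequality.

**Theorem 6.1.** *Let $A$ be a jointly Gaussian $(\gamma,\varepsilon)$-superstable $n\times n$ matrix, with $\gamma<1$ and*

$$\varepsilon\le\exp\left(-\frac{202\sqrt n}{(1-\gamma)^2}\right).$$

*Then there is a deterministic invertible matrix $S$ such that $\mathbf E\|SAS^{-1}\|_2\le(1+\gamma)/2$ and*

$$\operatorname{Prob}\left\{\|SAS^{-1}\|_2>\frac{1+\gamma}2\right\}\le\varepsilon^{(1-\gamma)^2/202}\le e^{-\sqrt n}.$$

*In particular, $A$ is Schur stable with probability at least $1-e^{-\sqrt n}$. Moreover, (1.1) is almost surely exponentially stable for every stationary ergodic sequence $A_k$ whose marginal distribution is that of $A$.*

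The proof uses balanced coordinates. The contraction property in Step 2 is known for a single matrix from balanced realization theory [17]. The exponent $1/4$ in Step 3 parallels the distance between the operator Hilbert space and the row and column spaces [18].

*Proof.* Write $A=\bar A+\sum_{l=1}^\ell g_lN_l$, and set

$$\delta=1-\gamma,\qquad\theta=\gamma+\delta/4,\qquad t=Q^{-1}(\varepsilon),\qquad\tau=t/\kappa.$$

*Step 1: Balancing.* Define

$$\Psi(X)=\bar AX\bar A^T+\tau^2\sum_{l=1}^\ell N_lXN_l^T.$$

Lemma 2.2 and Theorem 3.2, the latter with $\tau V$ in place of $V$, show that $\Psi(X)_{ii}\le\gamma^2\max_jX_{jj}$ for all $X\succeq0$. Hence, with $\Psi^*$ the adjoint map,

$$\operatorname{tr}\Psi^{*k}(I)=\operatorname{tr}\Psi^k(I)\le n\gamma^{2k}.$$

The series $P=\sum_{k\ge0}\theta^{-2k}\Psi^k(I)$ and $P'=\sum_{k\ge0}\theta^{-2k}\Psi^{*k}(I)$ therefore converge to positive definite matrices. They satisfy $\Psi(P)\preceq\theta^2P$ and $\Psi^*(P')\preceq\theta^2P'$.

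By simultaneous diagonalization, choose $S$ with $SPS^T=S^{-T}P'S^{-1}\doteq W$. Put

$$B_0=\frac1\theta S\bar AS^{-1},\qquad B_l=\frac\tau\theta SN_lS^{-1}\ \ (l\ge1),$$

and let $C_l=W^{1/2}B_lW^{-1/2}$ and $D_l=W^{-1/2}B_lW^{1/2}$. The two inequalities become

$$\sum_{l\ge0}C_l^TC_l\preceq I,\qquad\sum_{l\ge0}D_lD_l^T\preceq I.\tag{6.1}$$

*Step 2: Contractions.* Let $\sum_{l\ge0}h_l^2=1$, and form $B=\sum h_lB_l$, $C=\sum h_lC_l$, and $D=\sum h_lD_l$. By (6.1) and the Cauchy–Schwarz inequality, $\|C\|_2\le1$ and $\|D\|_2\le1$. Since $B^TB$ is similar to $C^TD$, it follows that $\|B\|_2\le1$.

In particular, $\|B_0\|_2\le1$. Also, the spectral norm of $M\doteq\sum_{l\ge1}g_lB_l$ is a $1$-Lipschitz function of $(g_1,\dots,g_\ell)$.

*Step 3: A fourth moment.* In this step, all sums are over indices at least one. Put $H=\sum B_l^TB_l$ and $H'=\sum B_lB_l^T$. The matrix $H$ is similar to $\sum C_l^TD_l$. By (6.1),

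$$\operatorname{tr}H^2\le\Big\|\sum C_l^TD_l\Big\|_F^2\le\sum\|D_l\|_F^2\le n.$$

The same argument for the transposes gives $\operatorname{tr}H'^2\le n$. Expanding the Gaussian fourth moments,

$$\mathbf E\operatorname{tr}(M^TM)^2=\operatorname{tr}H^2+\operatorname{tr}H'^2+\sum_{k,l}\operatorname{tr}(B_k^TB_l)^2.$$

The last sum is at most $\sum_{k,l}\|B_k^TB_l\|_F^2=\operatorname{tr}H'^2$. Hence $\mathbf E\|M\|_2\le(3n)^{1/4}$.

*Step 4: Conclusion.* We have $Q(u)\ge e^{-u^2}$ for $u\ge2$, as one sees by checking $u=2$ and comparing logarithmic derivatives. Thus $t^2\ge\log(1/\varepsilon)\ge202\sqrt n/\delta^2$. Since $64\pi<202$,

$$\left(\frac{\delta\tau}8\right)^2=\frac{\delta^2t^2}{32\pi}\ge2\sqrt n\ge\sqrt{3n}.$$

So $\mathbf E\|M\|_2\le\delta\tau/8$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$ [19]. Therefore

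$$\operatorname{Prob}\{\|M\|_2>\delta\tau/4\}\le\exp\left(-\frac{\delta^2t^2}{64\pi}\right)\le\varepsilon^{\delta^2/202}.$$

Both norm estimates now follow from

$$\|SAS^{-1}\|_2=\theta\|B_0+M/\tau\|_2\le\gamma+\frac\delta4+\frac{\|M\|_2}\tau.$$

Finally, for a stationary ergodic sequence, the geometric mean of the numbers $\|SA_jS^{-1}\|_2$, $j<k$, is at most their arithmetic mean. By the ergodic theorem, the latter tends almost surely to $\mathbf E\|SAS^{-1}\|_2<1$. $\square$

**6.1. Why consider only Gaussian matrices here?** Theorem 6.1 does not extend to $\mathcal L$. Let $n=m+1$, let $q$ be uniform on $[-1,1]^m$, and put

$$A=\begin{bmatrix}0&6q^T/(\gamma m)\\ \gamma q&0\end{bmatrix}.$$

The last $m$ rows always satisfy their constraints. By Hoeffding's inequality, the first row violates each of its constraints with probability at most $\exp(-\gamma^4m/72)$. The squared spectral radius is $6\|q\|_2^2/m$, which tends to $2$ in probability. Hence, for constant parameters distributed over a box, a guarantee of stability requires a risk that is exponentially small in $n$.

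## 7. Conclusions and further research

For parameters that are independent in time, individual probability constraints certify stability at risk levels between about 8% and 16%, depending on the model and on the class of distributions. They do so in every dimension and for every positive margin, even when superstability itself almost never holds. For constant, jointly Gaussian state matrices and a fixed margin, the required level is $\exp(-\Theta(\sqrt n))$.

Three of the four levels in section 1.2 are exact. The fourth, for state matrices with rows in $\mathcal L$, has only been located between $\frac12e^{-\sqrt\pi}$ and $Q(\sqrt{\pi/2})$. The lower bound combines Laplace marginals with the high-dimensional extremal configuration of Grothendieck's inequality, and we do not expect a log-concave vector to realize both at once. A second open problem is the correct dependence on the margin in Theorem 6.1, which we have not optimized. Finally, the example in section 1.3 shows that short memory alone does not preserve a dimension-free level. It would be useful to find a condition on the strength of the temporal dependence that does.

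## REFERENCES

[1] C. M. Lagoa, X. Li, and M. Sznaier, *Probabilistically constrained linear programs and risk-adjusted controller design*, SIAM J. Optim., 15 (2005), pp. 938–951.

[2] F. Blanchini and M. Sznaier, *A convex optimization approach to fixed-order controller design for disturbance rejection in SISO systems*, in Proceedings of the 36th IEEE Conference on Decision and Control, San Diego, CA, 1997, pp. 1540–1545.

[3] B. T. Polyak and P. S. Shcherbakov, *Superstable linear control systems. I. Analysis*, Autom. Remote Control, 63 (2002), pp. 1239–1254.

[4] M. Meyer and S. Reisner, *Characterizations of affinely-rotation-invariant log-concave measures by section-centroid location*, in Geometric Aspects of Functional Analysis (1989–90), Lecture Notes in Math. 1469, Springer, Berlin, 1991, pp. 145–152.

[5] H. Furstenberg and H. Kesten, *Products of random matrices*, Ann. Math. Statist., 31 (1960), pp. 457–469.

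[6] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, Philadelphia, 1994.

[7] B. Bamieh and M. Filo, *An input-output approach to structured stochastic uncertainty*, arXiv:1806.07473, 2018.

[8] J. E. Cohen and C. M. Newman, *The stability of large random matrices and their products*, Ann. Probab., 12 (1984), pp. 283–310.

[9] A. Grothendieck, *Résumé de la théorie métrique des produits tensoriels topologiques*, Bol. Soc. Mat. São Paulo, 8 (1953), pp. 1–79.

[10] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

[11] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc., 49 (2012), pp. 237–323.

[12] A. Prékopa, *Stochastic Programming*, Kluwer Academic Publishers, Boston, 1995.

[13] A. Eskenazis, P. Nayar, and T. Tkocz, *Sharp comparison of moments and the log-concave moment problem*, Adv. Math., 334 (2018), pp. 389–416.

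[14] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

[15] E. Nelson, *The free Markoff field*, J. Funct. Anal., 12 (1973), pp. 211–227.

[16] P. A. Jacobs and P. A. W. Lewis, *Stationary discrete autoregressive-moving average time series generated by mixtures*, J. Time Ser. Anal., 4 (1983), pp. 19–36.

[17] L. Pernebo and L. M. Silverman, *Model reduction via balanced state space representations*, IEEE Trans. Automat. Control, 27 (1982), pp. 382–387.

[18] G. Pisier, *The operator Hilbert space OH, complex interpolation and tensor norms*, Mem. Amer. Math. Soc., 122 (1996), no. 585.

[19] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI, 2001.
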